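# $\alpha\ell_1-\beta\ell_2$ regularization up to the limiting case $\alpha=\beta$: a sharp condition for linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with the penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$, including the non-coercive case $\alpha=\beta$. The equation is $Ax=y\neq0$, where $A$ is a bounded linear operator on $\ell_2$ and a solution exists in $\ell_1$. The case $\alpha=\beta$ is governed by two numbers: the least value $m_1$ of $\|x\|_{\ell_1}-\|x\|_{\ell_2}$ over the solutions, and an escape level $\mu$ determined by $A$ and $y$. If $m_1<\mu$, the method is well-posed in $\ell_1$ for small $\alpha$ and sufficiently small noise level $\delta$. If $m_1>\mu$, no parameter choice converges in $\ell_1$. For a fidelity exponent $q>1$ and a fixed ratio $\beta/\alpha\in(0,1]$, we characterize the linear rate without assuming a source condition, injectivity or uniqueness. The penalty-minimizing solutions form a nonempty bounded set, approached in $\ell_1$ at the rate $O(\delta)$ under every rule $\alpha=c\delta^{q-1}$, if and only if they are all sparse and, when $\alpha=\beta$, $m_1<\mu$. For an injective operator and a sparse solution, $m_1<\mu$ is also necessary and sufficient for these rates to hold with constants independent of $\beta/\alpha$. For compact operators, $\mu$ is expressed through the cluster points of the normalized columns.

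**Keywords:** sparsity regularization, non-convex, non-coercive, convergence rate, variational inequality

## 1. Introduction

We consider the recovery of a sparse sequence from a linear ill-posed equation

$$Ax=y. \tag{1.1}$$

The operator $A$ is bounded from the real space $\ell_2$ to a real Hilbert space $Y$, and the available data $y^\delta$ satisfy $\|y^\delta-y\|_Y\le\delta$. We assume throughout that $y\ne0$ and that (1.1) has a solution in $\ell_1$. The norm of $\ell_p$ is written $\|\cdot\|_p$, and $e_j$ is the $j$th unit sequence.

Since [1], the standard method has been Tikhonov regularization with an $\ell_1$ penalty. In [2], necessary and sufficient conditions are given for its linear convergence. In [3], it is shown that an injective operator needs no source condition, and rates are obtained for non-sparse solutions as well.

The non-convex penalty $\|x\|_1-\|x\|_2$ was proposed in finite dimensions in [4, 5]. Ding and Han [6] applied it to (1.1) in the form

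$$\min_x\ \mathcal J^\delta_{\alpha,\beta}(x)=\frac1q\|Ax-y^\delta\|_Y^q+\alpha\mathcal R_\eta(x),\qquad \mathcal R_\eta(x)=\|x\|_1-\eta\|x\|_2, \tag{1.2}$$

where $q\ge1$, $\alpha>0$, $\eta=\beta/\alpha$, and $\mathcal R_\eta=+\infty$ outside $\ell_1$. We denote a minimizer by $x^\delta_{\alpha,\beta}$. Their main result [6, theorems 2.18 and 2.20] is the rate $O(\delta)$ for $\eta<1$ and a sparse solution $x^\dagger$, under the source condition

$$e_i=A^*\omega_i\ \text{ with }\omega_i\in Y,\qquad i\in\operatorname{supp}(x^\dagger). \tag{1.3}$$

For a parameter that satisfies the discrepancy principle

$$\delta\le\|Ax^\delta_{\alpha,\beta}-y^\delta\|_Y\le\tau\delta\qquad(\tau\ge1), \tag{1.4}$$

their estimate is

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_2\le\frac{(c_1-c_2\eta)(\tau+1)}{1-\eta}\,\delta,\qquad c_1>c_2. \tag{1.5}$$

This bound degenerates at $\eta=1$, the ratio used in [4, 5].

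Later work keeps this restriction. In [7], the solvability of (1.4) is studied for $\alpha>\beta$. In [8], nonlinear equations are treated, again with rates only for $\alpha>\beta$. For $\alpha=\beta$, existence and weak convergence are obtained there for coercive forward operators. A coercive linear operator is bounded below, so this excludes ill-posed linear problems. In [9], the rates for the penalty $\alpha\|x\|_1^2-\beta\|x\|_2^2$ also contain the factor $1/(\alpha-\beta)$. In finite dimensions, error bounds for $\eta=1$ are known under restricted isometry [5] and restricted eigenvalue conditions [10], and the functional is coercive exactly when no column vanishes [11]. We know of no rate for $\eta=1$ that covers compact operators on $\ell_2$.

Our aim is to decide when the linear rate holds in the whole range $0<\eta\le1$. For compact $A$, this range cannot be enlarged, since (1.2) is unbounded below on the vectors $te_j$ when $\eta>1$. At $\eta=1$, a single coordinate can grow without bound at a bounded cost. We measure the cost of fitting the data in this way by a number $\mu$ (definition 2.2) and compare it with $m_1=\inf\{\mathcal R_1(x):Ax=y\}$. The results are as follows.

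- For $\eta=1$, the method is well-posed in $\ell_1$ if $m_1<\mu$ and both $\alpha$ and $\delta^q/\alpha$ are small. If $m_1>\mu$, the minimizers stay a fixed $\ell_1$-distance from all solutions, whatever the parameter (theorems 2.7 and 2.8).
- For $q>1$ and $0<\eta\le1$, the method converges linearly, in the sense of definition 2.13, if and only if all $\mathcal R_\eta$-minimum solutions are sparse and, when $\eta=1$, $m_1<\mu$ (theorems 2.11 and 2.15). Condition (1.3) is not needed.
- Under (1.3), the factor $1/(1-\eta)$ in (1.5) can be removed for small $\delta$ (theorem 3.1). For $q>1$, an injective operator and a sparse solution, the *a priori* rates are uniform in $\eta$ if and only if $m_1<\mu$. Under this inequality, the rates of [3] for non-sparse solutions also hold uniformly in $\eta\in[0,1]$ (theorems 3.2 and 3.3).

Several ideas are borrowed. The comparison with a level at infinity comes from concentration-compactness [12]. Lorenz [13, section 5.2] observed that accumulating columns can destroy existence for the $\ell_0$ penalty. The splitting of norms in lemma 2.4 is that of Brezis and Lieb [14]. Lemma 2.9 combines a concavity argument like the one in [5] with the principle that a unique minimizer of a polyhedral problem is sharp, compare [15, 16]. The passage from a variational inequality to rates is standard [17].

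Section 2 establishes well-posedness, the convergence rate and its converse. Section 3 concerns uniformity in $\eta$. In section 4, we compute $\mu$ for compact operators and work out two examples.

## 2. Regularizing properties

### 2.1. Preliminaries

A sequence is sparse if its support is finite. For $I\subset\mathbb N$, the sequence $h_I$ agrees with $h$ on $I$ and vanishes elsewhere. Note that $\mathcal R_1(x)=0$ exactly when $x$ has at most one nonzero component. We often use that a bounded sequence in $\ell_1$ has a subsequence converging weakly in $\ell_2$, hence componentwise, to an element of $\ell_1$.

**Definition 2.1.** For $0\le\eta\le1$, let $m_\eta=\inf\{\mathcal R_\eta(x):Ax=y\}$. The solutions attaining this infimum are the $\mathcal R_\eta$-minimum solutions. We denote their set by $S_\eta$ and put $d_\eta(x)=\inf_{\bar x\in S_\eta}\|x-\bar x\|_1$.

**Definition 2.2.** A sequence $(z_n,t_n,j_n)$ in $\ell_1\times\mathbb R\times\mathbb N$ is *escaping* if $j_n\to\infty$ and $Az_n+t_nAe_{j_n}\to y$ in $Y$. The *escape level* $\mu$ is the infimum of $\liminf_n\|z_n\|_1$ over all escaping sequences. The *gap condition* is

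$$m_1<\mu. \tag{2.1}$$

Taking $t_n=0$ shows that $\mu$ is finite. A diagonal argument gives an escaping sequence with $\|z_n\|_1\to\mu$, which we call *optimal*.

**Lemma 2.3.** *For $0\le\eta\le1$, $x,z\in\ell_1$, $t\in\mathbb R$ and $j\in\mathbb N$,*

$$|\mathcal R_\eta(x)-\mathcal R_\eta(z)|\le\|x-z\|_1,\qquad \mathcal R_1(z+te_j)\le\|z\|_1. \tag{2.2}$$

*If $x=z+te_j$ with $z_j=0$ and $|t|=\|x\|_\infty>0$, then*

$$\mathcal R_1(x)\ge\frac12\|z\|_1,\qquad \mathcal R_1(x)\ge\|z\|_1-\frac{\|z\|_1^2}{2|t|}. \tag{2.3}$$

**Proof.** Increasing the modulus of one component by $a\ge0$ increases $\|x\|_1$ by $a$, and $\|x\|_2$ by an amount in $[0,a]$. Hence $\mathcal R_\eta$ changes by at most $a$. Changing the components one at a time and using continuity on $\ell_1$, we obtain the first inequality in (2.2). The second follows because $\mathcal R_1(te_j)=0$.

For (2.3), use $\|x\|_1=|t|+\|z\|_1$ together with the bounds $\|x\|_2\le(|t|\,\|x\|_1)^{1/2}\le|t|+\frac12\|z\|_1$ and $\|x\|_2\le|t|+\|z\|_2^2/(2|t|)$. ∎

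We also need two elementary inequalities. The first is

$$r+s-\sqrt{r^2+s^2}\ge\tfrac12\min\{r,s\},\qquad r,s\ge0. \tag{2.4}$$

The second follows from $a\le r/2+a^2/(2r)$. For $r=\|\bar x\|_2>0$, it reads

$$\|\bar x+h\|_2\le r+\frac{\langle\bar x,h\rangle}{r}+\frac{\|h\|_1^2}{2r}. \tag{2.5}$$

In [8], an example with weak limit $0$ shows that $\mathcal R_1$ lacks the Radon–Riesz property. The origin is the only exception.

**Lemma 2.4 (Radon–Riesz property away from the origin).** *Let $0\le\eta\le1$, let $\{x_n\}$ be bounded in $\ell_1$, and let $x_n\rightharpoonup x$ in $\ell_2$. Then $\mathcal R_\eta(x)\le\liminf_n\mathcal R_\eta(x_n)$. If $x\ne0$ and $\mathcal R_\eta(x_n)\to\mathcal R_\eta(x)$, then $\|x_n-x\|_1\to0$.*

**Proof.** Put $h_n=x_n-x$, $s_n=\|h_n\|_1$ and $r=\|x\|_2$. The numbers $|x_{n,i}|-|h_{n,i}|$ are bounded in modulus by $|x_i|$ and converge to $|x_i|$. By dominated convergence, $\|x_n\|_1=\|x\|_1+s_n+o(1)$. Weak convergence gives $\|x_n\|_2^2=r^2+\|h_n\|_2^2+o(1)\le r^2+s_n^2+o(1)$. Thus, by (2.4),

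$$\mathcal R_\eta(x_n)-\mathcal R_\eta(x)\ge s_n-\eta\Big(\sqrt{r^2+s_n^2}-r\Big)+o(1)\ge\tfrac12\min\{r,s_n\}+o(1).$$

Both assertions follow. ∎

In particular, $\mathcal J^\delta_{\alpha,\beta}$ has a minimizer whenever one of its sublevel sets is nonempty and bounded in $\ell_1$. This is always so for $\eta<1$, because $\mathcal R_\eta(x)\ge(1-\eta)\|x\|_1$. For $\eta=1$, the next lemma replaces coercivity.

**Lemma 2.5 (Boundedness).** *Let $0\le\eta\le1$, and assume (2.1) if $\eta=1$. There exists $\varepsilon_0\in(0,\|y\|_Y)$ such that the set*

$$\{x:\ \|Ax-y\|_Y\le\varepsilon_0,\ \ \mathcal R_\eta(x)\le m_\eta+\varepsilon_0\}$$

*is bounded in $\ell_1$.*

**Proof.** Only $\eta=1$ needs an argument. If the claim fails, there are $x_n$ with $Ax_n\to y$, $\limsup_n\mathcal R_1(x_n)\le m_1$ and $\|x_n\|_1\to\infty$. Split off a component of largest modulus, $x_n=z_n+t_ne_{j_n}$. The first inequality in (2.3) shows that $\|z_n\|_1$ is bounded, so $|t_n|\to\infty$. The second then gives $\limsup_n\|z_n\|_1\le m_1$.

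Along a subsequence, either $j_n\to\infty$ or $j_n=j$ is constant. In the first case, $(z_n,t_n,j_n)$ is escaping. In the second case, $t_nAe_j$ is bounded, so $Ae_j=0$ and $(z_n,0,n)$ is escaping. Either way $\mu\le m_1$, contrary to (2.1). ∎

**Lemma 2.6 (Compactness).** *Let $0\le\eta\le1$. If $\{x_n\}$ is bounded in $\ell_1$, $Ax_n\to y$ and $\limsup_n\mathcal R_\eta(x_n)\le m_\eta$, then a subsequence converges in $\ell_1$ to an element of $S_\eta$.*

**Proof.** A subsequence converges weakly in $\ell_2$ to some $x$ with $Ax=y$, and $x\ne0$ because $y\ne0$. Along it, lemma 2.4 gives

$$m_\eta\le\mathcal R_\eta(x)\le\liminf_n\mathcal R_\eta(x_n)\le\limsup_n\mathcal R_\eta(x_n)\le m_\eta.$$

Hence $x\in S_\eta$, and the convergence is strong by the same lemma. ∎

Consequently, under the hypothesis of lemma 2.5, $S_\eta$ is nonempty and compact in $\ell_1$.

### 2.2. Well-posedness for $\alpha=\beta$

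**Theorem 2.7 (Existence, stability and convergence).** *Assume (2.1). There exists $\varepsilon_1>0$ such that the following hold for $\alpha\le\varepsilon_1$ and $\delta^q/\alpha\le\varepsilon_1$.*

*(i) The functional $\mathcal J^\delta_{\alpha,\alpha}$ has a minimizer.*

*(ii) If $y_n\to y^\delta$ and $x_n$ is a minimizer for the data $y_n$ and the same $\alpha$, then a subsequence of $\{x_n\}$ converges in $\ell_1$ to a minimizer of $\mathcal J^\delta_{\alpha,\alpha}$.*

*(iii) If $\alpha\to0$ and $\delta^q/\alpha\to0$, then $d_1(x^\delta_{\alpha,\alpha})\to0$.*

**Proof.** Comparison with an element of $S_1$ gives

$$\inf\mathcal J^\delta_{\alpha,\alpha}\le\delta^q/q+\alpha m_1\le\alpha(m_1+\varepsilon_1). \tag{2.6}$$

Every $x$ in $U=\{x:\mathcal J^\delta_{\alpha,\alpha}(x)\le\alpha(m_1+2\varepsilon_1)\}$ satisfies

$$\mathcal R_1(x)\le m_1+2\varepsilon_1,\qquad\|Ax-y\|_Y\le\varepsilon_1^{2/q}+\big(q\varepsilon_1(m_1+2\varepsilon_1)\big)^{1/q}.$$

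For small $\varepsilon_1$, $U$ is therefore contained in the set of lemma 2.5. Thus $U$ is bounded in $\ell_1$ and $0\notin U$.

A minimizing sequence $\{x_n\}$ eventually lies in $U$, so a subsequence converges weakly to a minimizer $x\in U$. Both terms of the functional are lower semi-continuous along this subsequence, and their sum converges to its value at $x$. Hence $\mathcal R_1(x_n)\to\mathcal R_1(x)$, and lemma 2.4 gives convergence in $\ell_1$. This proves (i).

In (ii), the residuals $\|Ax_n-y_n\|_Y$ are bounded. Replacing $y_n$ by $y^\delta$ therefore changes the value at $x_n$ by $o(1)$, and the same is true at $x^\delta_{\alpha,\alpha}$. So $\{x_n\}$ is a minimizing sequence of $\mathcal J^\delta_{\alpha,\alpha}$, and the preceding argument applies.

In (iii), the first inequality in (2.6) gives $Ax^\delta_{\alpha,\alpha}\to y$ and $\limsup\mathcal R_1(x^\delta_{\alpha,\alpha})\le m_1$. Apply lemmas 2.5 and 2.6 to an arbitrary subsequence. ∎

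**Theorem 2.8 (Divergence).** *Assume $m_1>\mu$. For any data and any $\alpha>0$, every minimizer of $\mathcal J^\delta_{\alpha,\alpha}$ satisfies*

$$\|x^\delta_{\alpha,\alpha}-\bar x\|_1\ge\tfrac12(m_1-\mu)\quad\text{for every solution }\bar x\in\ell_1\text{ of (1.1)}.$$

*Along any sequence with $\alpha\to0$ and $\delta^q/\alpha\to0$ for which minimizers exist, $\|x^\delta_{\alpha,\alpha}\|_2\to\infty$.*

**Proof.** Let $x$ be a minimizer and $(z_n,t_n,j_n)$ an optimal escaping sequence. The elements $\tilde x_n=x-\bar x+z_n+t_ne_{j_n}$ satisfy $A\tilde x_n\to Ax$. By minimality and (2.2),

$$m_1-\|x-\bar x\|_1\le\mathcal R_1(x)\le\liminf_n\mathcal R_1(\tilde x_n)\le\|x-\bar x\|_1+\mu.$$

This is the first assertion.

Comparison with $z_n+t_ne_{j_n}$ gives $\inf\mathcal J^\delta_{\alpha,\alpha}\le\delta^q/q+\alpha\mu$. In the second assertion we thus have $Ax^\delta_{\alpha,\alpha}\to y$ and $\limsup\mathcal R_1(x^\delta_{\alpha,\alpha})\le\mu$. A subsequence bounded in $\ell_2$ would be bounded in $\ell_1$. By lemma 2.4, it would have a weak cluster point solving (1.1) with penalty at most $\mu<m_1$, which is impossible. ∎

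### 2.3. Convergence rate of the regularized solution

We first show that minimality of a sparse solution yields a local error bound without any source condition.

**Lemma 2.9.** *Let $0<\eta\le1$, and let $\bar x\in S_\eta$ have finite support $I$. Put*

$$r=\|\bar x\|_2,\qquad\xi=\operatorname{sign}(\bar x)-\eta\bar x/r,\qquad D(h)=\langle\xi,h\rangle+\|h_{I^c}\|_1,$$

*where $\operatorname{sign}(0)=0$. There exist $\kappa\in(0,1)$ and $L>0$ such that, for all $h\in\ell_1$,*

$$\mathcal R_\eta(\bar x+h)\ge m_\eta+D(h)-\frac{\|h\|_1^2}{2r}, \tag{2.7}$$

$$D(h)+L\|Ah\|_Y\ge\kappa\|h\|_1. \tag{2.8}$$

*In particular, if $\|x-\bar x\|_1\le\kappa r$, then*

$$\frac\kappa2\|x-\bar x\|_1\le\mathcal R_\eta(x)-m_\eta+L\|Ax-y\|_Y. \tag{2.9}$$

**Proof.** We have

$$\|\bar x+h\|_1\ge\|\bar x\|_1+\langle\operatorname{sign}(\bar x),h\rangle+\|h_{I^c}\|_1,$$

with equality if $\|h\|_\infty<\min_{i\in I}|\bar x_i|$. Together with (2.5), this gives (2.7).

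Now let $0\ne h\in\ell_1$ and $Ah=0$. Since $A\bar x\neq0$, $h$ is not a multiple of $\bar x$. The Cauchy–Schwarz inequality is therefore strict, and $\|\bar x+th\|_2>r+t\langle\bar x,h\rangle/r$ for $t>0$. As $\bar x+th$ solves (1.1) and $\eta>0$, for small $t>0$ we obtain

$$0\le\mathcal R_\eta(\bar x+th)-\mathcal R_\eta(\bar x)<tD(h).$$

Hence $D(h)>0$ for every nonzero $h\in\ell_1$ with $Ah=0$.

If (2.8) fails for all constants, there are $h_n$ with $\|h_n\|_1=1$ and $D(h_n)+n\|Ah_n\|_Y<1/n$. Since $D(h_n)\ge-1$, we have $Ah_n\to0$. A subsequence converges weakly in $\ell_2$ to some $h\in\ell_1$ with $Ah=0$, and Fatou's lemma gives $D(h)\le0$. Hence $h=0$. Because $I$ is finite, $\|(h_n)_I\|_1\to0$ along this subsequence, and so $D(h_n)\to1$. This contradiction proves (2.8).

Inequality (2.9) follows from (2.7) and (2.8). ∎

The next lemma makes a local bound global. The function $\varphi$ is needed only in section 3.

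**Lemma 2.10.** *Let $0<\eta\le1$, and assume (2.1) if $\eta=1$. Let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\varphi(0)=0$. Suppose that for each $\bar x\in S_\eta$ there are $\bar\kappa,\bar L>0$ such that, on an $\ell_1$-neighbourhood of $\bar x$,*

$$\bar\kappa\|x-\bar x\|_1\le\mathcal R_\eta(x)-m_\eta+\varphi(\|Ax-y\|_Y)+\bar L\|Ax-y\|_Y.$$

*Then $S_\eta$ is nonempty and finite, and there exist $\kappa,L>0$ such that, for all $x\in\ell_1$,*

$$\kappa\min\{d_\eta(x),1\}\le\mathcal R_\eta(x)-m_\eta+\varphi(\|Ax-y\|_Y)+L\|Ax-y\|_Y. \tag{2.10}$$

**Proof.** The set $S_\eta$ is nonempty and compact, and the local inequality shows that its points are isolated. Hence it is finite.

If (2.10) fails for all constants, there are $x_n\in\ell_1$ with

$$\frac1n\min\{d_\eta(x_n),1\}>\mathcal R_\eta(x_n)-m_\eta+\varphi(\|Ax_n-y\|_Y)+n\|Ax_n-y\|_Y.$$

Since $\mathcal R_\eta\ge0$, this implies $Ax_n\to y$ and $\limsup_n\mathcal R_\eta(x_n)\le m_\eta$. By lemmas 2.5 and 2.6, a subsequence converges in $\ell_1$ to some $\bar x\in S_\eta$. For large $n$ in this subsequence, the right side is at least $\bar\kappa\, d_\eta(x_n)$. This is impossible once $1/n\le\bar\kappa$. ∎

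For $q>1$, we use Young's inequality in the form

$$L\rho-\frac{\rho^q}{q\alpha}\le\Lambda\,\alpha^{1/(q-1)}\quad(\rho\ge0),\qquad\Lambda=\frac{q-1}{q}L^{q/(q-1)}. \tag{2.11}$$

**Theorem 2.11 (Convergence rate $O(\delta)$).** *Let $0<\eta\le1$ and $\beta=\eta\alpha$. Assume that every element of $S_\eta$ is sparse, and assume (2.1) if $\eta=1$. Then $S_\eta$ is nonempty and finite, and there exist $\kappa,L>0$ such that*

$$\kappa\min\{d_\eta(x),1\}\le\mathcal R_\eta(x)-m_\eta+L\|Ax-y\|_Y\qquad\text{for all }x\in\ell_1. \tag{2.12}$$

*(i) Define*

$$E=\begin{cases}\delta/\alpha+L\delta,& q=1\text{ and }\alpha L\le1,\\ \delta^q/(q\alpha)+L\delta+\Lambda\,\alpha^{1/(q-1)},&q>1.\end{cases}$$

*If $E<\kappa$, then minimizers exist and all satisfy $d_\eta(x^\delta_{\alpha,\beta})\le E/\kappa$. This is $O(\delta)$ for $q=1$ and fixed $\alpha\le1/L$, and for $q>1$ and $\alpha\sim\delta^{q-1}$.*

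*(ii) If a minimizer satisfies (1.4) and $L(1+\tau)\delta<\kappa$, then $d_\eta(x^\delta_{\alpha,\beta})\le L(1+\tau)\delta/\kappa$.*

**Proof.** Finiteness and (2.12) follow from (2.9) and lemma 2.10 with $\varphi=0$. The sublevel set

$$V=\{x:\mathcal J^\delta_{\alpha,\beta}(x)\le\delta^q/q+\alpha m_\eta\}$$

contains $S_\eta$ and all minimizers. For $x\in V$ and $\rho=\|Ax-y^\delta\|_Y$, inequality (2.12) gives

$$\kappa\min\{d_\eta(x),1\}\le\frac{\delta^q-\rho^q}{q\alpha}+L(\rho+\delta). \tag{2.13}$$

The right side is at most $E$, by $\alpha L\le1$ if $q=1$ and by (2.11) if $q>1$. If $E<\kappa$, then $d_\eta\le E/\kappa$ on $V$. Thus $V$ is bounded and a minimizer exists, which proves (i). Under (1.4), the right side of (2.13) is at most $L(1+\tau)\delta$, which proves (ii). ∎

**Remark 2.12.** As in [6], part (ii) presupposes a parameter satisfying (1.4). For $q>1$ and $\tau>1$, the following variant avoids this. Fix $\alpha_0$ with $\Lambda\alpha_0^{1/(q-1)}\le\kappa/2$, and halve the parameter until the residual $\rho$ of the chosen minimizer is at most $\tau\delta$.

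If $\rho>\tau\delta$, then (2.13) gives $\alpha\ge c_\tau\delta^{q-1}$ with $c_\tau=(1-\tau^{-q})/(2qL)$. For small $\delta$, all trial parameters are therefore at least $c_\tau\delta^{q-1}/2$ and satisfy $E<\kappa$. So minimizers exist at every step, the procedure stops, and (2.13) gives the error $O(\delta)$.

### 2.4. Necessity of the conditions

In this subsection, $q>1$.

**Definition 2.13.** The method (1.2) with ratio $\eta$ *converges linearly* if $S_\eta$ is nonempty and bounded in $\ell_1$, and for every $c>0$ there exist $C,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, $\alpha=c\delta^{q-1}$, $\beta=\eta\alpha$ and all data with $\|y^\delta-y\|_Y\le\delta$, minimizers exist and all satisfy $d_\eta(x^\delta_{\alpha,\beta})\le C\delta$.

The first requirement is automatic if $\eta<1$ or if $A$ is injective.

The delicate case of the converse is $m_1=\mu$, which theorem 2.8 does not cover. There we perturb the data in a direction that lowers the penalty of an escaping sequence faster than the penalty near any minimum solution.

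**Lemma 2.14.** *Suppose that $S_1$ is a nonempty finite set of sparse sequences and that $\mu\le m_1$. There exists $c>0$ with the following property. For every $C>0$ and all sufficiently small $\delta$, with $\alpha=c\delta^{q-1}$, there are data $y^\delta$ and an element $\tilde x\in\ell_1$ such that $\|y^\delta-y\|_Y\le\delta$ and*

$$\mathcal J^\delta_{\alpha,\alpha}(\tilde x)<\inf\{\mathcal J^\delta_{\alpha,\alpha}(x):d_1(x)\le C\delta\}. \tag{2.14}$$

**Proof.** Fix an optimal escaping sequence $(z_n,t_n,j_n)$, and let $r_0=\min_{\bar x\in S_1}\|\bar x\|_2>0$.

*Case 1: $m_1>0$.* Choose $\kappa$ and $L$ so that (2.8) holds for all $\bar x\in S_1$. For each $\bar x$, we have $\|\xi\|_\infty=\max_{i\in I}(1-|\bar x_i|/r)<1$. So there is $\theta\in[1-\kappa,1)$ with $\|\xi\|_\infty\le\theta$ for all $\bar x\in S_1$. The functional

$$D_\theta(h)=\langle\xi,h\rangle+\theta\|h_{I^c}\|_1$$

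is $\theta$-Lipschitz on $\ell_1$ and satisfies $D_\theta\le D$. By (2.8),

$$D_\theta(g)\ge D(g)-\kappa\|g\|_1\ge-L\|Ag\|_Y,\qquad g\in\ell_1. \tag{2.15}$$

With $\Lambda$ as in (2.11), choose $c>0$ such that $\Lambda c^{1/(q-1)}\le(1-\theta)/(4\|A\|)$.

Let $\delta$ be so small that $s=\delta/(2m_1\|A\|)\le1$, and put

$$y_n=y-sAz_n,\qquad\tilde x_n=(1-s)z_n+t_ne_{j_n}.$$

For large $n$, $\|z_n\|_1\le2m_1$, and hence $\|y_n-y\|_Y\le\delta$. Let $\mathcal J_n$ denote $\mathcal J^\delta_{\alpha,\alpha}$ with the data $y_n$. Since $A\tilde x_n-y_n=Az_n+t_nAe_{j_n}-y\to0$, it follows from (2.2) that

$$\limsup_n\alpha^{-1}\mathcal J_n(\tilde x_n)\le(1-s)\mu. \tag{2.16}$$

Next let $x=\bar x+h$ with $\bar x\in S_1$ and $\|h\|_1\le C\delta$. The element $g=h+sz_n$ satisfies $Ag=Ax-y_n$. By the Lipschitz property and (2.15),

$$D(h)\ge D_\theta(g)-\theta s\|z_n\|_1\ge-L\|Ax-y_n\|_Y-\theta s\|z_n\|_1.$$

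Combining this with (2.7) and (2.11), we find

$$\alpha^{-1}\mathcal J_n(x)\ge m_1-\theta s\|z_n\|_1-\frac{(1-\theta)\delta}{4\|A\|}-\frac{C^2\delta^2}{2r_0}. \tag{2.17}$$

Because $\mu\le m_1$,

$$m_1-\theta s\mu-(1-s)\mu=(m_1-\mu)+(1-\theta)s\mu\ge(1-\theta)sm_1=\frac{(1-\theta)\delta}{2\|A\|}.$$

As $n\to\infty$, the right side of (2.17) therefore tends to a limit that exceeds the right side of (2.16) by at least

$$\frac{(1-\theta)\delta}{4\|A\|}-\frac{C^2\delta^2}{2r_0}.$$

This is positive for small $\delta$. Then (2.14) holds with $y^\delta=y_n$ and $\tilde x=\tilde x_n$ for large $n$.

*Case 2: $m_1=0$.* Now $\mu=0$, so $y_n=t_nAe_{j_n}\to y$. Each element of $S_1$ has exactly one nonzero component. Take $c=1$ and $\delta<r_0/C$.

For large $n$, we have $y_n\neq0$ and $\|y_n-y\|_Y\le\delta$. Moreover, $y_n$ is not a multiple of $y$. Otherwise, a nonzero multiple of $e_{j_n}$ would belong to the finite set $S_1$, although $j_n\to\infty$. Fix such an $n$, and put $y^\delta=y_n$ and $\tilde x=t_ne_{j_n}$. Then $\mathcal J^\delta_{\alpha,\alpha}(\tilde x)=0$.

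The infimum in (2.14) is taken over finitely many closed $\ell_1$-balls, so by lemma 2.4 it is attained at some $x$. If it were zero, then $Ax=y_n$ and $x$ would have exactly one nonzero component. Since $\|x-\bar x\|_1<r_0$ for some $\bar x\in S_1$, $x$ would be a multiple of $\bar x$. Then $y_n$ would be a multiple of $y$, a contradiction. ∎

**Theorem 2.15 (Characterization of linear convergence).** *Let $q>1$ and $0<\eta\le1$. The following are equivalent.*

*(a) Every $\mathcal R_\eta$-minimum solution is sparse, and either $\eta<1$ or $m_1<\mu$.*

*(b) The set $S_\eta$ is nonempty and finite, and (2.12) holds for some $\kappa,L>0$.*

*(c) The method (1.2) with ratio $\eta$ converges linearly.*

**Proof.** Theorem 2.11 gives (a)$\Rightarrow$(b). The proof of its part (i) uses only (b), so (b)$\Rightarrow$(c).

Assume (c), and let $C$ be the constant for $c=1$. Let $\bar x\in S_\eta$, and let $F$ be a set of $N\ge1$ indices in its support. For small $\delta$, put

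$$t=\frac{\delta}{\|A\|\sqrt N},\qquad h=-t\sum_{i\in F}\operatorname{sign}(\bar x_i)e_i,\qquad y^\delta=A(\bar x+h).$$

Then $\|y^\delta-y\|_Y\le\delta$. As $\bar x+h$ has zero residual, every minimizer satisfies

$$\mathcal R_\eta(x^\delta_{\alpha,\beta})\le\mathcal R_\eta(\bar x+h)\le m_\eta-Nt+\sqrt N\,t.$$

By (2.2), $d_\eta(x^\delta_{\alpha,\beta})\ge(\sqrt N-1)\delta/\|A\|$. Hence $N\le(1+C\|A\|)^2$, and $\bar x$ is sparse.

Now let $\eta=1$. The bounded set $S_1$ is compact by lemma 2.6, and its points are isolated by (2.9). Hence it is finite. If $\mu\le m_1$, lemma 2.14 provides a $c$ such that, for every $C$ and all small $\delta$, there are data for which no minimizer satisfies $d_1\le C\delta$. This contradicts (c), so $m_1<\mu$. ∎

The lower bound in the sparsity argument holds for every $\alpha$. Thus, if some $\mathcal R_\eta$-minimum solution is not sparse, no parameter choice rule gives the worst-case rate $O(\delta)$ in $\ell_1$.

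## 3. Estimates uniform in the parameter ratio

### 3.1. Under the source condition

Under the hypothesis of [6], the gap condition holds and the constants are explicit.

**Theorem 3.1.** *Let $x^\dagger$ be a solution of (1.1) with finite support $I$, and assume (1.3). Put $r=\|x^\dagger\|_2$ and $\Omega=\sum_{i\in I}\|\omega_i\|_Y$. Then (2.1) holds, and for all $\eta\in[0,1]$ and $x\in\ell_1$,*

$$\min\{\|x-x^\dagger\|_1,r\}\le2\big(\mathcal R_\eta(x)-\mathcal R_\eta(x^\dagger)\big)+3\Omega\|Ax-y\|_Y. \tag{3.1}$$

*Hence $S_\eta=\{x^\dagger\}$, and the conclusions of theorem 2.11 hold with $\kappa=\frac12\min\{1,r\}$ and $L=\frac32\Omega$ for all $\eta\in[0,1]$. Under (1.4), if $3(1+\tau)\Omega\delta<r$, then*

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_1\le3(1+\tau)\Omega\,\delta. \tag{3.2}$$

**Proof.** For an escaping sequence and $i\in I$, we have $\langle\omega_i,Ae_{j_n}\rangle_Y=0$ for large $n$. Hence $z_{n,i}\to\langle\omega_i,y\rangle_Y=x_i^\dagger$. This gives $\mu\ge\|x^\dagger\|_1>\mathcal R_1(x^\dagger)\ge m_1$.

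Let $h=x-x^\dagger$ and $s=\|h_{I^c}\|_1$. By (2.2) and (2.4),

$$\mathcal R_\eta(x)+\|h_I\|_1\ge\mathcal R_\eta(x^\dagger+h_{I^c})\ge\mathcal R_\eta(x^\dagger)+\tfrac12\min\{r,s\}.$$

We also have $\min\{\|h\|_1,r\}\le\min\{r,s\}+\|h_I\|_1$, and (1.3) gives $\|h_I\|_1\le\Omega\|Ah\|_Y$. These three inequalities yield (3.1), which implies $S_\eta=\{x^\dagger\}$ and (2.12) with the stated constants.

Under (1.4), $\mathcal R_\eta(x^\delta_{\alpha,\beta})\le\mathcal R_\eta(x^\dagger)$ and $\|Ax^\delta_{\alpha,\beta}-y\|_Y\le(1+\tau)\delta$. So (3.2) follows from (3.1). ∎

### 3.2. Injective operators

In this subsection, $q>1$, $A$ is injective on $\ell_1$, and $x^\dagger$ is the solution of (1.1) in $\ell_1$. Thus $S_\eta=\{x^\dagger\}$ for all $\eta$.

We use the following result of Flemming and Gerth [3, theorem 1 and corollary 11]. If a bounded linear operator $A:\ell_1\to Y$ is injective and sequentially weak\*-to-weak continuous, then there are $b\in(0,1]$ and an increasing sequence of positive numbers $\gamma_n$ such that

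$$b\|x-x^\dagger\|_1\le\|x\|_1-\|x^\dagger\|_1+\varphi(\|Ax-y\|_Y)\qquad\text{for all }x\in\ell_1, \tag{3.3}$$

where

$$\varphi(t)=2\inf_n\Big(\sum_{i>n}|x_i^\dagger|+\gamma_nt\Big).$$

This function is continuous, concave and increasing, with $\varphi(0)=0$. The continuity hypothesis on $A$ holds here because $A$ is bounded on $\ell_2$. If $x^\dagger$ is sparse, $\varphi$ may be replaced by a linear majorant.

**Theorem 3.2 (Uniform rate).** *Assume (2.1). Suppose that (3.3) holds with some $b>0$ and some continuous, concave, nondecreasing $\varphi$ that vanishes only at $0$. Then there exist $\kappa,L>0$ such that, for all $\eta\in[0,1]$ and $x\in\ell_1$,*

$$\kappa\min\{\|x-x^\dagger\|_1,1\}\le\mathcal R_\eta(x)-\mathcal R_\eta(x^\dagger)+\varphi(\|Ax-y\|_Y)+L\|Ax-y\|_Y. \tag{3.4}$$

*For $\alpha=c\delta^q/\varphi(\delta)$ with fixed $c>0$, there are $C,\delta_0>0$ independent of $\eta$ such that minimizers exist and satisfy*

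$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_1\le C\varphi(\delta),\qquad0<\delta\le\delta_0.$$

*An estimate of the same form holds for minimizers satisfying (1.4).*

**Proof.** Put $r=\|x^\dagger\|_2$ and $u=x^\dagger/r$. We claim that there is $\gamma>0$ with

$$|\langle u,h\rangle|\le\frac b4\|h\|_1+\gamma\|Ah\|_Y,\qquad h\in\ell_1. \tag{3.5}$$

Otherwise, there are $h_n$ with $\|h_n\|_1=1$, $Ah_n\to0$ and $|\langle u,h_n\rangle|>b/4$. A weak cluster point would then be a nonzero element of $\ell_1$ in the null space of $A$.

By (3.3), (2.5) and (3.5), for $\|h\|_1\le br/2$,

$$\mathcal R_1(x^\dagger+h)-\mathcal R_1(x^\dagger)\ge\frac b2\|h\|_1-\varphi(\|Ah\|_Y)-\gamma\|Ah\|_Y.$$

Lemma 2.10 now gives (3.4) for $\eta=1$. After decreasing $\kappa$ so that $\kappa\le b$, it also holds for $\eta=0$, by (3.3). Since $\mathcal R_\eta=(1-\eta)\mathcal R_0+\eta\mathcal R_1$, it holds for all $\eta\in[0,1]$.

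By concavity, there is $C_0$ such that $\varphi(t)+Lt\le C_0(1+\rho)\varphi(\delta)$ whenever $\delta\le1$, $\rho\ge0$ and $t\le(1+\rho)\delta$. Let $\mathcal J^\delta_{\alpha,\beta}(x)\le\mathcal J^\delta_{\alpha,\beta}(x^\dagger)$, and write $\|Ax-y^\delta\|_Y=\rho\delta$. Then (3.4) gives

$$\kappa\min\{\|x-x^\dagger\|_1,1\}\le\frac{(1-\rho^q)\delta^q}{q\alpha}+C_0(1+\rho)\varphi(\delta). \tag{3.6}$$

For the *a priori* choice, the right side equals

$$\varphi(\delta)\Big[\frac{1-\rho^q}{qc}+C_0(1+\rho)\Big].$$

The bracket is bounded above in $\rho\ge0$ because $q>1$. For small $\delta$, this proves the estimate on the whole sublevel set, and hence also existence. Under (1.4), use $1\le\rho\le\tau$ in (3.6). ∎

**Theorem 3.3 (Necessity of the gap condition for uniformity).** *Let $x^\dagger$ be sparse. Then (2.1) holds if and only if, for every $c>0$, there are $C,\delta_0>0$ such that*

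$$\|x^\delta_{\alpha,\eta\alpha}-x^\dagger\|_1\le C\delta$$

*for all $\eta\in[0,1)$, $0<\delta\le\delta_0$, $\alpha=c\delta^{q-1}$, all data with $\|y^\delta-y\|_Y\le\delta$, and all minimizers.*

**Proof.** Sufficiency is theorem 3.2 with a linear $\varphi$.

Suppose that (2.1) fails, and take $c$ from lemma 2.14. Given $C$ and $\delta_0$, choose $\delta\le\delta_0$, $y^\delta$ and $\tilde x$ satisfying (2.14). We have $\mathcal J^\delta_{\alpha,\eta\alpha}\ge\mathcal J^\delta_{\alpha,\alpha}$ everywhere, and $\mathcal J^\delta_{\alpha,\eta\alpha}(\tilde x)\to\mathcal J^\delta_{\alpha,\alpha}(\tilde x)$ as $\eta\to1$. Hence (2.14) also holds for $\mathcal J^\delta_{\alpha,\eta\alpha}$ when $\eta<1$ is close to $1$. This functional has minimizers, and all of them have error greater than $C\delta$. ∎

**Remark 3.4 (Descent from the $\ell_1$ solution).** Let $x^\dagger$ be sparse, assume (2.1), and take $\alpha=c\delta^{q-1}$. A minimizer $x^1$ of the convex functional $\mathcal J^\delta_{\alpha,0}$ has error $O(\delta)$ by theorem 3.2. Therefore

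$$\mathcal J^\delta_{\alpha,\beta}(x^1)\le\mathcal J^\delta_{\alpha,\beta}(x^\dagger)+\beta\|x^1-x^\dagger\|_2\le\mathcal J^\delta_{\alpha,\beta}(x^\dagger)+C\alpha\delta.$$

So every $x$ with $\mathcal J^\delta_{\alpha,\beta}(x)\le\mathcal J^\delta_{\alpha,\beta}(x^1)$ satisfies (3.6) with $C\delta$ added on the right. All iterates of a descent method started at $x^1$ thus have error $O(\delta)$, uniformly in $\eta\in[0,1]$. For $q=2$, this includes algorithm 2 of [6] with initial value $0$ and exact line search.

## 4. Compact operators and examples

### 4.1. A formula for the escape level

Let $K$ be the set of limits of all convergent sequences $t_nAe_{j_n}$ with $t_n\in\mathbb R$ and $j_n\to\infty$. It consists of $0$ and the multiples of the norm cluster points of the normalized nonzero columns $Ae_j/\|Ae_j\|_Y$.

**Proposition 4.1.** *If $\|Ae_j\|_Y\to0$, in particular if $A$ is compact, then*

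$$\mu=\min\{\|z\|_1:\ z\in\ell_1,\ y-Az\in K\}. \tag{4.1}$$

**Proof.** If $y-Az\in K$, there is an escaping sequence with $z_n=z$, so $\mu\le\|z\|_1$.

Conversely, take an optimal escaping sequence. After passing to a subsequence, $z_n\rightharpoonup z$ in $\ell_2$ with $\|z\|_1\le\mu$. For each $N$,

$$\|A(z_n-z)\|_Y\le\|A\|\sum_{i\le N}|z_{n,i}-z_i|+\|z_n-z\|_1\sup_{i>N}\|Ae_i\|_Y.$$

Hence $Az_n\to Az$, and $y-Az=\lim_nt_nAe_{j_n}\in K$. ∎

**Corollary 4.2.** *Let $q>1$, and let $A$ be injective on $\ell_1$ with $\|Ae_j\|_Y\to0$. The method with $\alpha=\beta$ converges linearly for every sparse solution $x^\dagger\ne0$ if and only if $K\cap A(\ell_1)=\{0\}$. In this case, (2.1) holds for every nonzero $x^\dagger\in\ell_1$.*

**Proof.** If $K\cap A(\ell_1)=\{0\}$, the only admissible element in (4.1) is $z=x^\dagger$. Thus $\mu=\|x^\dagger\|_1>m_1$, and theorem 2.15 applies.

Conversely, let $w\in\ell_1$ and $0\ne Aw\in K$. For any $x^\dagger$, the choice $z=x^\dagger-w$ gives $\mu\le\|x^\dagger-w\|_1$. If $\mathcal R_1(w)=0$, then $w$ is sparse, and $x^\dagger=w$ gives $\mu=m_1=0$. If $\mathcal R_1(w)>0$, a sufficiently long truncation $x^\dagger$ of $w$ gives $\mu<\mathcal R_1(x^\dagger)=m_1$. In both cases, linear convergence fails by theorem 2.15. ∎

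### 4.2. Gaussian deblurring in the Haar basis

Let $k(s)=e^{-s^2/(2\sigma^2)}$ and $Y=L^2(\mathbb R)$. Let $\{\phi_j\}$ be the Haar basis of $L^2(0,1)$, extended by zero, and define $Ax=k*\sum_jx_j\phi_j$. This operator is Hilbert–Schmidt, and it is injective because $\hat k$ has no zeros.

The equation $e_i=A^*\omega$ would mean that $\phi_i$ coincides almost everywhere on $(0,1)$ with the continuous function $k*\omega$. Hence (1.3) fails as soon as $x^\dagger$ involves a non-constant Haar function.

For a Haar wavelet $\phi$ whose support has midpoint $a$ and length $l$, Taylor's formula gives

$$k*\phi=\tfrac14l^{3/2}\big(k'(\cdot-a)+o(1)\big)\quad\text{in }L^2(\mathbb R)\text{ as }l\to0,$$

uniformly in $a$. So every element of $K$ has the form $tk'(\cdot-a)$. If such an element equals $k*f$ with $f\in L^2(\mathbb R)$, then $|\hat f(\zeta)|$ is a constant multiple of $|t\zeta|$, which forces $t=0$. Thus $K\cap A(\ell_1)=\{0\}$.

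By corollary 4.2 and theorem 3.2, for $q>1$ and $\alpha=c\delta^{q-1}$, every nonzero sparse solution is recovered at the rate $O(\delta)$, uniformly for $0\le\beta\le\alpha$.

### 4.3. An operator with an explicit threshold

Let $Y=\ell_2$, $q>1$ and

$$Ae_1=e_1,\qquad Ae_2=e_2,\qquad Ae_j=\frac{e_1+e_2}{j}+\frac{e_j}{j^2}\quad(j\ge3).$$

This operator is injective and Hilbert–Schmidt, and $K=\mathbb R(e_1+e_2)$. For $x^\dagger=e_1+se_2$ with $s>0$, formula (4.1) gives

$$m_1=1+s-\sqrt{1+s^2},\qquad\mu=\min_{t\in\mathbb R}\big(|1-t|+|s-t|\big)=|1-s|.$$

Therefore the method with $\alpha=\beta$ converges linearly if and only if

$$s<1/\sqrt3\qquad\text{or}\qquad s>\sqrt3.$$

For $1/\sqrt3<s<\sqrt3$, no parameter choice makes it converge in $\ell_1$, by theorem 2.8. In contrast, every fixed ratio $\eta\in(0,1)$ gives linear convergence for all $s>0$. For $s\in[1/\sqrt3,\sqrt3]$, theorem 3.3 shows that these estimates cannot all be uniform in $\eta$.

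## 5. Conclusion

For nonzero exact data and $q>1$, we characterized the linear convergence of $\alpha\ell_1-\beta\ell_2$ regularization for every ratio $0<\beta/\alpha\le1$. The source condition of [6] is unnecessary. The minimum solutions must be sparse, and at $\alpha=\beta$ the gap condition $m_1<\mu$ is the one further requirement. For injective operators and sparse solutions, the same condition decides whether the *a priori* error constants can be chosen independently of $\beta/\alpha$.

Two questions remain. The constants in theorem 2.11 come from a compactness argument, and we have made them explicit only under (1.3). In the borderline case $m_1=\mu$, we proved that the linear rate fails for some rule $\alpha=c\delta^{q-1}$, but we have not determined which other rules, if any, retain it.

## References

[1] Daubechies I, Defrise M and De Mol C 2004 An iterative thresholding algorithm for linear inverse problems with a sparsity constraint *Commun. Pure Appl. Math.* **57** 1413–57

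[2] Grasmair M, Haltmeier M and Scherzer O 2011 Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization *Commun. Pure Appl. Math.* **64** 161–82

[3] Flemming J and Gerth D 2018 Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization *J. Inverse Ill-Posed Problems* **26** 85–94 (statements numbered as in arXiv:1701.03460)

[4] Esser E, Lou Y and Xin J 2013 A method for finding structured sparse solutions to non-negative least squares problems with applications *SIAM J. Imaging Sci.* **6** 2010–46

[5] Yin P, Lou Y, He Q and Xin J 2015 Minimization of $\ell_{1-2}$ for compressed sensing *SIAM J. Sci. Comput.* **37** A536–63

[6] Ding L and Han W 2019 $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery *Inverse Problems* **35** 125009

[7] Ding L and Han W 2023 Morozov's discrepancy principle for $\alpha\ell_1-\beta\ell_2$ sparsity regularization *Inverse Problems Imaging* **17** 157–79

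[8] Ding L and Han W 2024 $\alpha\ell_1-\beta\ell_2$ sparsity regularization for nonlinear ill-posed problems *J. Comput. Appl. Math.* **450** 115987

[9] Li L and Ding L 2025 $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery (arXiv:2506.11372)

[10] Hu Y, Wang H and Yang X 2026 $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence (arXiv:2603.02682)

[11] Wu J, Dong Z and Yin J-F 2026 Iterative thresholding pursuit with continuation for $\ell_{1-2}$-regularized sparse recovery (arXiv:2606.05657)

[12] Lions P-L 1984 The concentration-compactness principle in the calculus of variations. The locally compact case, part 1 *Ann. Inst. Henri Poincaré Anal. Non Linéaire* **1** 109–45

[13] Lorenz D A 2008 Convergence rates and source conditions for Tikhonov regularization with sparsity constraints *J. Inverse Ill-Posed Problems* **16** 463–78

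[14] Brezis H and Lieb E 1983 A relation between pointwise convergence of functions and convergence of functionals *Proc. Am. Math. Soc.* **88** 486–90

[15] Zhang H, Yin W and Cheng L 2012 Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization (arXiv:1209.0652)

[16] Fadili J, Nghia T T A and Tran T T T 2021 Sharp, strong and unique minimizers for low complexity robust recovery (arXiv:2111.05444)

[17] Hofmann B and Mathé P 2012 Parameter choice in Banach space regularization under variational inequalities *Inverse Problems* **28** 104006
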